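# A short proof of the modulo-ideal theorem for lift-and-project

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuluaga, Vera and Peña showed that a polynomial that is positive on the intersection of a compact set $D$ and an affine variety $V$ agrees on $V$ with a polynomial that is positive on all of $D$. We prove their theorem, with the same hypotheses and degree bound, by bounding one quotient on one compact set. The proof streamlines a classical idea of Debreu.

Combined with interpolation, the argument also treats their Balas-Ceria-Cornuéjols, Sherali-Adams and Lovász-Schrijver constructions together, for compact $D$, when the degree bound is at least two or the binary coordinates lie in $[0,1]$ on $D$. Their Sherali-Adams theorem can fail in the remaining case, and we correct it. For their two theorems on pure 0–1 programs, a known interpolation formula replaces the representation theorems of real algebraic geometry.

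## 1 Introduction

The purpose of this note is to simplify the link that Zuluaga, Vera and Peña [18] established between two subjects. The first is lift-and-project for 0–1 programming, as developed by Balas, Ceria and Cornuéjols [2], Sherali and Adams [17], and Lovász and Schrijver [10]. The second is the use of positive polynomials in optimization (see, e.g., [8, 9]). The link is the *modulo-ideal theorem* [18, Thm. 2]. For a compact set $D$ and a variety $V$, it turns a description of the polynomials positive on $D$ into one for $D\cap V$. It is the main theorem of [18], whose later approximation results are presented as its consequences and refinements.

The theorem comes down to a penalty statement in the tradition of Finsler [6]: if $f\ge0$ on $D$ and $p>0$ at the zeros of $f$ in $D$, then $p+cf>0$ on $D$ for some $c>0$. The proof in [18] first treats two degenerate cases. It then minimizes $p$ on $D\cap V$, chooses a neighborhood where $p$ stays positive, minimizes $f$ outside that neighborhood, and minimizes $p$ on $D$. The more recent proof by Schmüdgen and Schötz [15, Lemma 11.5] also uses a neighborhood and three minima. For quadratic forms, Debreu [5] maximizes $-p/f$ where $f\ne0$. That set need not be compact, so he also examines the quotient near its boundary.

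We consider Debreu's quotient only on the set where $p\le0$. This set is compact and contains no zero of $f$, so the cases, the neighborhood, the separate minima and the boundary analysis all disappear.

Neither ingredient is new. The set where $p\le0$ is used by Averkov [1, Lemma 7], in a lemma modeled on one of Schweighofer [16], and in the proof of [18, Thm. 5]. There is also a folklore proof of the penalty statement, which extracts a finite subcover from the increasing open sets $\{p+cf>0\}$. Our proof is simpler than those in [15, 18], but we do not claim that it is shorter than this folklore argument. Compared with the latter, it identifies exactly which constants $c$ work, and it extends to closed semialgebraic sets (Remark 1). A further saving is that one argument replaces the separate proofs that [18] gives for the different constructions.

Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 derives the lift-and-project results and corrects [18, Thm. 7]. Section 5 treats the pure 0–1 case by the interpolation method of [9, 11, 17].

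## 2 Preliminaries

### 2.1 Notation

We keep the notation of [18]. Thus $\mathcal H_n=\mathbb R[x_1,\dots,x_n]$, and $\Sigma_n$ is the cone of sums of squares. For $S\subseteq\mathbb R^n$, the sets $\mathcal P_n(S)$ and $\mathcal P^o_n(S)$ consist of the polynomials that are, respectively, non-negative and positive on $S$. A second subscript $m$ restricts the degree to at most $m$.

Throughout, $D\subseteq\mathbb R^n$, $m\ge1$, and
$$V=\{x\in\mathbb R^n: f_1(x)=\dots=f_v(x)=0\},\qquad f_1,\dots,f_v\in\mathcal H_n.$$
The ideal $I(V)$ consists of all polynomials that vanish on $V$. Hence $p\equiv q \bmod I(V)$ means just that $p=q$ on $V$.

### 2.2 Approximation schemes

The notation $K\approx\mathcal P_n(S)$ stands for
$$\mathcal P^o_n(S)\subseteq K\subseteq\mathcal P_n(S).$$
The notation $K_r\uparrow\mathcal P_n(S)$ means that the sets $K_r$ increase and $\bigcup_rK_r\approx\mathcal P_n(S)$. The same conventions apply to $\mathcal P_{n,m}(S)$. Either kind of approximation determines the infimum of a polynomial over $S$, since this infimum is the supremum of the constants that can be subtracted while preserving positivity.

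## 3 The modulo-ideal theorem for $\mathcal P_n(D\cap V)$

The following is [18, Thm. 2].

**Theorem 1 (one-step approximation)** *Let $D$ be compact and $K\approx\mathcal P_n(D)$. Then*
$$Q:=\{p\in\mathcal H_n: p\equiv q \bmod I(V)\text{ for some }q\in K\}\approx\mathcal P_n(D\cap V).$$

*Proof.* Each member of $Q$ agrees on $V$ with a polynomial that is non-negative on $D$, so $Q\subseteq\mathcal P_n(D\cap V)$.

Let $p\in\mathcal P^o_n(D\cap V)$ and $f=\sum_kf_k^2$. The set $Z=\{x\in D:p(x)\le0\}$ is compact and $f>0$ on it, so $-p/f<c$ on $Z$ for some $c>0$. Then $q=p+cf$ is positive on $Z$ by the choice of $c$, and on $D\setminus Z$ because $q\ge p>0$ there. Thus $q\in K$, and $q=p$ on $V$. □

The proof remains valid when $D$, $D\cap V$ or $Z$ is empty. The condition $-p/f<c$ on $Z$ is also necessary for $q$ to be positive on $D$.

To obtain the positivity of $q$, we used only that $f\ge0$ on $D$ and $f>0$ on $Z$. We have therefore proved the following statement as well.

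**Lemma 2** *Let $D$ be compact, $f\in\mathcal P_n(D)$, and let $p\in\mathcal H_n$ be positive at every zero of $f$ in $D$. Then $p+cf\in\mathcal P_n^o(D)$ for some $c>0$.*

The sequential versions [18, Thm. 3 and Cor. 4] follow at once.

**Theorem 3 (sequential approximation)** *Let $D$ be compact and $K_r\uparrow\mathcal P_n(D)$, and form $Q_r$ from $K_r$ as in Theorem 1. Then $Q_r\uparrow\mathcal P_n(D\cap V)$ and $Q_r\cap\mathcal H_{n,m}\uparrow\mathcal P_{n,m}(D\cap V)$.*

*Proof.* The sets $Q_r$ increase. Apply Theorem 1 to $K=\bigcup_rK_r$, and intersect with $\mathcal H_{n,m}$ for the second claim. □

**Remark 1** Theorems 1 and 3 also hold when $D$ is closed and semialgebraic. By [3, Prop. 2.6.2], a continuous semialgebraic function on a closed semialgebraic set is bounded in absolute value by $c(1+\|x\|^2)^k$ for some $c>0$ and $k\in\mathbb N$. Apply this to $-p/f$ on $Z$, and take
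$$q=p+2c(1+\|x\|^2)^kf.$$
Cimprič [4, Prop. 3.2] uses the same growth bound for a similar purpose. For results on unbounded sets that preserve the degree, see Peña, Vera and Zuluaga [13], which continues their work [12].

## 4 Refinements of the one-step scheme

Fix $m$. For $K\subseteq\mathcal H_n$ put
$$\pi_V(K)=\{p\in\mathcal H_{n,m}:p\equiv q\bmod I(V)\text{ for some }q\in K\}.$$
Sums and polynomial multiples of sets are taken elementwise. By definition,
$$K\subseteq\mathcal P_n(D\cap V)\quad\Longrightarrow\quad\pi_V(K)\subseteq\mathcal P_{n,m}(D\cap V).\tag{1}$$

### 4.1 Bounded degree

We first recover [18, Cor. 1]. Its special case of a hyperplane and $m\ge2$ is [18, Cor. 2].

**Corollary 1** *Let $D$ be compact and $K\approx\mathcal P_{n,m}(D)$. Assume that $\deg\sum_kf_k^2\le m$, or that every $f_k$ belongs to $\mathcal P_{n,m}(D)$. Then $\pi_V(K)\approx\mathcal P_{n,m}(D\cap V)$.*

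*Proof.* Use (1) and Lemma 2, with $f=\sum_kf_k^2$ or $f=\sum_kf_k$ respectively. If $\deg p\le m$, then $\deg(p+cf)\le m$. □

For smaller $m$ we split $V$ into pieces that have penalties of low degree. Suppose that $V$ is a disjoint union of finitely many sets $V^a$. Call polynomials $w_a$ *weights* if $w_a=1$ on $V^a$ and $w_a=0$ on $V\setminus V^a$. Evaluating on each piece gives
$$q_a=p\text{ on }V^a\text{ for all }a\quad\Longrightarrow\quad p\equiv\sum_aw_aq_a\bmod I(V).\tag{2}$$

**Theorem 4** *Let $D$ be compact and $K\approx\mathcal P_{n,m}(D)$, and let $V^a,w_a$ be as above. Assume that for each $a$ some $h_a\in\mathcal P_{n,m}(D)$ vanishes on $V^a$ and has no zero in $D\setminus V$. Then*
$$\pi_V\Big(\sum_aw_aK\Big)\approx\mathcal P_{n,m}(D\cap V).$$

*Proof.* The weights are non-negative on $V$, so (1) gives one inclusion. Let $p\in\mathcal P^o_{n,m}(D\cap V)$. By Lemma 2, $q_a=p+c_ah_a\in K$ for suitable $c_a>0$. Now apply (2). □

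### 4.2 Relaxations for 0–1 programming

Let $\emptyset\ne J\subseteq\{1,\dots,n\}$, and let $x_J$ be the corresponding subvector of $x$. The variety $V_J=\{x:x_J\in\{0,1\}^J\}$ has pieces and weights
$$V^a=\{x:x_J=a\},\qquad w_a=\prod_{j:\,a_j=1}x_j\prod_{j:\,a_j=0}(1-x_j),\qquad a\in\{0,1\}^J.\tag{3}$$
Consider the condition
$$m\ge2\qquad\text{or}\qquad D\subseteq\{x:x_J\in[0,1]^J\}.\tag{4}$$
In the two cases of (4) we may take, respectively,
$$h_a=\sum_{j\in J}(x_j-a_j)^2,\qquad h_a=\sum_{j:\,a_j=0}x_j+\sum_{j:\,a_j=1}(1-x_j).$$
So if $D$ is compact, $K\approx\mathcal P_{n,m}(D)$ and (4) holds, Theorem 4 gives
$$\pi_{V_J}\Big(\sum_{a\in\{0,1\}^J}w_aK\Big)\approx\mathcal P_{n,m}(D\cap V_J).\tag{5}$$

#### 4.2.1 Balas-Ceria-Cornuéjols

Put $B_j(K)=\pi_{V_{\{j\}}}\big(x_jK+(1-x_j)K\big)$. Let $B_J$ be the composition of the operators $B_j$, $j\in J$, in any order. The next result contains [18, Thms. 5, 6 and Cor. 3].

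**Corollary 2** *Let $D$ be compact and $K\approx\mathcal P_{n,m}(D)$, and assume (4). Then $B_J(K)\approx\mathcal P_{n,m}(D\cap V_J)$.*

*Proof.* For $J=\{j\}$ this is (5). Since $D\cap V_{\{j\}}$ is again compact and satisfies (4), induction gives the general case. □

#### 4.2.2 Sherali-Adams

For $0\le t\le|J|$ put
$$W^t_J(K)=\pi_{V_J}\Big(\sum_{T\subseteq J,\ |T|\le t}\ \sum_{a\in\{0,1\}^T}w_aK\Big),$$
with $w_a$ given by the product in (3). Here and in Section 4.2.3 we assume $0\in K$, so that terms of a sum may be omitted. This holds for all the cones with computable descriptions in [18]; see also Remark 2.

**Theorem 5** *Let $D$ be compact and $0\in K\approx\mathcal P_{n,m}(D)$. Then $K\subseteq W_J^0(K)\subseteq\dots\subseteq W_J^{|J|}(K)$. Moreover:*

*(i) If (4) holds, then $W^{|J|}_J(K)\approx\mathcal P_{n,m}(D\cap V_J)$.*

*(ii) If $m=1$, then $W^{|J|}_J(K)\approx\mathcal P_{n,1}(\operatorname{conv}(D)\cap V_J)$.*

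*Proof.* The inclusions follow from $0\in K$. Part (i) follows from (1) and (5), on keeping only the terms with $T=J$.

For (ii), the set $C=\operatorname{conv}(D)$ is compact, and $K\approx\mathcal P_{n,1}(C)$ because the polynomials are affine. Let $p\in\mathcal P^o_{n,1}(C\cap V_J)$ and $a\in\{0,1\}^J$. By (1) and (2), it suffices to find an affine $q_a$ that is positive on $C$ and equals $p$ on $V^a$. We may assume $C\neq\emptyset$.

The compact convex set $\{(x_J-a,p(x)):x\in C\}$ misses the closed ray $\{0\}\times(-\infty,0]$. Strict separation gives $u\in\mathbb R^J$ and $\tau\ge0$ such that
$$u^{\mathrm T}(x_J-a)+\tau p(x)>0\quad\text{for all }x\in C.$$
By compactness this persists when $\tau$ is increased slightly, so we may assume $\tau>0$. Take $q_a=p+u^{\mathrm T}(x_J-a)/\tau$. □

In [18, Thm. 7], the conclusion of (i) is asserted without condition (4). In that generality it is false.

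**Example 1** Let $n=m=1$, $J=\{1\}$, $D=\{0,2\}$ and $K=\mathcal P_{1,1}(D)$. Every member of $K$ is non-negative at $x=1$, and hence so is every member of $W^1_J(K)$. But $1-2x$ is positive on $D\cap V_J=\{0\}$ and negative at $x=1$.

By (ii) and separation, the conclusion of (i) holds for $m=1$ exactly when $\operatorname{conv}(D)\cap V_J\subseteq\operatorname{conv}(D\cap V_J)$. In particular, it holds for convex $D$.

#### 4.2.3 Lovász-Schrijver

Put
$$L_J(K)=\pi_{V_J}\Big(\sum_{j\in J}\big(x_jK+(1-x_j)K\big)\Big),$$
and let $L^t_J$ be the $t$-th iterate of $L_J$. As in [18, Thm. 8], we compare this operator with $B_j$.

**Corollary 3** *Let $D$ be compact and $0\in K\approx\mathcal P_{n,m}(D)$, and assume (4). Then*
$$K\subseteq L_J(K)\subseteq\dots\subseteq L^{|J|}_J(K)\approx\mathcal P_{n,m}(D\cap V_J).$$

*Proof.* Whenever $0\in K'\subseteq\mathcal H_{n,m}$ and $j\in J$, we have $K'\subseteq B_j(K')\subseteq L_J(K')$. The operators preserve inclusions, so the chain increases and $B_J(K)\subseteq L_J^{|J|}(K)$. By (1), $L_J$ preserves non-negativity on $D\cap V_J$. Corollary 2 finishes the proof. □

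**Remark 2** The conclusions involving $\approx$ in Theorem 5 and Corollary 3 do not need $0\in K$. Let $p$ be positive on the relevant compact set, and choose $\epsilon>0$ so that $p-\epsilon$ is positive there too. Represent $p-\epsilon$ starting from $\mathcal P^o_{n,m}(D)\cup\{0\}$, and add the same $\delta>0$ to every starting polynomial. All of these then lie in $K$. The multipliers in each defining sum add up to a positive constant, so a suitable $\delta$ yields a representation of $p$.

### 4.3 Three-valued variables

Let $\widetilde V_j=\{x:x_j\in\{-1,0,1\}\}$. Its pieces $\{x:x_j=a\}$ have weights
$$w_{-1}=\tfrac12x_j^2(1-x_j),\qquad w_0=1-x_j^2,\qquad w_1=\tfrac12x_j^2(1+x_j).$$
The operator in [18, Thm. 9] is $\widetilde B_j(K)=2\,\pi_{\widetilde V_j}(\sum_aw_aK)$.

**Corollary 4** *Let $D$ be compact, $m\ge2$ and $K\approx\mathcal P_{n,m}(D)$. Then $\widetilde B_j(K)\approx\mathcal P_{n,m}(D\cap\widetilde V_j)$.*

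*Proof.* Apply Theorem 4 with $h_a=(x_j-a)^2$. Multiplication by $2$ preserves the relation $\approx$. □

## 5 Refinements of the sequential scheme

Now let $V=\{0,1\}^n$ and $D=\{x:g_1(x)\ge0,\dots,g_d(x)\ge0\}$ with $g_j\in\mathcal H_n$, and put $g_0=1$. The finite convergence results [18, Thms. 11 and 13] are derived there from Handelman's theorem [7] and from [14, Thm. 6.3.4]. Neither is needed, because the pieces in (3), for $J=\{1,\dots,n\}$, are single points. The following argument is known; see Parrilo [11], and also [9, 17].

**Lemma 6** *If $p\in\mathcal P_n(D\cap V)$, there are $\lambda_a\ge0$ and $j(a)\in\{0,\dots,d\}$, for $a\in V$, such that*
$$p\equiv\sum_{a\in V}\lambda_a\,g_{j(a)}\,w_a\equiv\sum_{a\in V}\lambda_a\,g_{j(a)}\,w_a^2\bmod I(V).$$

*Proof.* If $p(a)\ge0$, take $j(a)=0$. Otherwise $a\notin D$, and we choose $j(a)$ with $g_{j(a)}(a)<0$. In both cases $\lambda_a=p(a)/g_{j(a)}(a)\ge0$, and both sums take the value $p(a)$ at $a$. □

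### 5.1 Finite convergence for $D$ polyhedral and $V=\{0,1\}^n$

Suppose that the $g_j$ are affine. Let $K_r$ be the convex cone generated by the products of at most $r$ factors chosen, with repetition, among the $g_j$, $x_i$ and $1-x_i$.

**Theorem 7** *The sets $Q_r=\pi_V(K_r)$ increase, and $Q_r=\mathcal P_{n,m}(D\cap V)$ for $r\ge n+\min\{d,1\}$.*

*Proof.* The cones $K_r$ increase and their generators are non-negative on $D\cap V$, so (1) applies. Each product in the first sum of Lemma 6 has at most $n+\min\{d,1\}$ factors other than $g_0$. □

This includes the level $r=n+d$ stated in [18, Thm. 11].

### 5.2 Finite convergence for $D$ semialgebraic and $V=\{0,1\}^n$

For arbitrary $g_j$, let $m_j=\deg g_j$ and
$$K_r=\Big\{\sum_{j=0}^dg_j\varphi_j:\ \varphi_j\in\Sigma_{n,2(r-m_j)}\Big\},$$
where terms with $m_j>r$ are omitted.

**Theorem 8** *The sets $Q_r=\pi_V(K_r)$ increase, and $Q_r=\mathcal P_{n,m}(D\cap V)$ for $r\ge n+\max_jm_j$.*

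*Proof.* The cones $K_r$ increase and lie in $\mathcal P_n(D)$, so (1) applies. Since $\deg w_a^2=2n\le2(r-m_j)$, the second sum of Lemma 6 belongs to $K_r$. □

This gives [18, Thm. 13] at the same level, without its assumptions on the parities of the degrees and on the leading forms of the $g_j$.
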